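# The Value of Menus in Robust Contracting with Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the payoff guarantees in Liu's model of robust contracting with exploration can be raised by letting each agent choose from a menu of contracts. Menus are known to be worthless in the static model, and we show that they remain so under independent and advancing technology. Under constant technology, the answer changes at $\beta=2$, where $\beta$ is the weight of each period relative to the one before. For $\beta\ge2$, we find the optimal guarantee in closed form, for every finite horizon and every set of known actions. It is attained by offering the first agent a menu of salary-plus-commission contracts and giving all later agents the commission he selects. This policy never observes an action. For every $\beta>2$, the ratio of its guarantee to Liu's is unbounded over sets of known actions. For $\beta\le2$, menus gain at most a factor equal to the number of periods, and they gain nothing if the principal knows a single productive action.

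## 1 Introduction

A principal who does not know what her workers can do has two ways to find out. She can offer a contract and watch the response, or she can offer several contracts and see which one is taken. In the static model of Carroll (2015), the second method is of no use: no menu has a better worst-case payoff than the best linear contract.

Liu (2026) studies the first method. His principal contracts with $T$ agents in turn, observes each chosen action together with its cost, and maximizes her worst-case discounted payoff. He shows that linear contracts remain optimal whether the agents' action sets are unrelated (*independent technology*), growing (*advancing technology*), or identical (*constant technology*).

Liu's principal offers one contract per period, and the static result suggests that this is harmless. In a dynamic model, however, a choice from a menu says something about later agents. The question of this paper is how much that information can add to Liu's guarantees. We keep his model and his recursive criterion, and allow an arbitrary compact menu of deterministic contracts in every period.

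Under independent and advancing technology, menus add nothing (Theorem 1). Under constant technology, they can add a great deal. The answer depends on the discount factor $\beta$, which, as in Liu, may be any positive number. Values above one describe an operation that grows. For example, $T=2$ and $\beta=9$ describe a pilot with one worker followed by a rollout to nine.

Our main result gives the exact guarantee with menus under constant technology when $\beta\ge2$ (Theorem 2). Let $\underline u(s)$ be the payoff that the known actions give an agent who receives the share $s$ of output. Put
$$
W=\sum_{t=1}^T\beta^{t-1},\qquad v_k=\sup_{0<s<1}\frac{\underline u(s)}{k\left((1-s)^{-1/k}-1\right)} .
$$
The optimal guarantee is $Wv_W$. To attain it, the principal lets the first agent trade salary against commission, and then offers the chosen commission, without the salary, to everyone else. She needs to see only which contract was taken. Thus, for $\beta\ge2$, the strong assumption that actions and costs are observed can be dropped at no loss. Nonlinear contracts and further rounds of screening do not help either.

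Without menus, the guarantee is at most $Wv_N$, where $N=2^T-1$ (Theorem 3). The inequality $W>N$ holds exactly when $\beta>2$. In that range, menus are strictly better whenever productive known actions are costly, and the ratio of the two guarantees diverges as the known surplus becomes small. The bound $Wv_N$ also applies to menus that pay no salary, so both the choice and the salary are needed.

The threshold $2$ cannot be lowered. Suppose that $\beta\le2$. If the principal knows one productive action, then no policy of menus beats Liu's linear policy, at any horizon. For an arbitrary known set, the gain is at most a factor $T$ (Theorem 4). We do not know whether it is always zero when $\beta<2$ and several productive actions are known.

The main difficulty is the upper bound. A menu may contain a continuum of nonlinear contracts, and one choice from it restricts the technology through every contract that was passed over. We give nature an explicit strategy that copes with all these restrictions. The strategy has a parameter $\nu$, and its verification uses the inequalities $\nu\ge2$ and $\nu\ge\beta$. The two regimes correspond to which of them binds.

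**Related Literature.** The closest work is Liu (2026). His Appendix B solves the case of two periods and one known action without menus, and finds that the optimal first-period share under constant technology stops changing at $\beta=2$. We show that the same number marks the point, at every horizon, where his restriction to single contracts begins to bind for such a principal. Our proof of Theorem 1 adapts his Lemma 1. The device of diluting an action with zero output comes from Carroll (2015).

Kambhampati (2023) shows that random contracts improve on Carroll's guarantee. Peng and Tang (2024) and Kambhampati, Toikka, and Vohra (2024) find the optimal guarantee with randomization, which is the limit of $v_k$ as $k\to\infty$. Their merged paper (Kambhampati et al., 2025) shows that screening does not improve on it. These papers bound payoffs by chaining incentive constraints across linear contracts, and our Lemmas 1 and 4 borrow that idea. Like Liu, we exclude randomization. Burkett and Rosenthal (2024) and Antic and Georgiadis (2026) design a single robust contract from exogenous data on best responses.

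Menus of affine contracts go back to Laffont and Tirole (1986). In Bayesian models with limited liability, Gottlieb and Moreira (2022) give conditions under which one contract is optimal, and Guruganesh et al. (2023) quantify the gain from menus. Han, Albert, and Xu (2024) show that a menu can identify an agent's type in a single round. They count rounds, whereas our results turn on the payments needed to make the choice informative.

Section 2 sets out the model. Section 3 treats advancing and independent technology, and Section 4 treats constant technology. Section 5 concludes. All proofs are in Appendix A.

## 2 Model

### 2.1 Notation

Let $Y\subset\mathbb R_+$ be a compact set of outputs with $0\in Y$, and give $\Delta(Y)$ the weak topology. For $F\in\Delta(Y)$ and $\ell\ge0$, the *dilution* of $F$ by $\ell$ is $F^\ell=e^{-\ell}F+(1-e^{-\ell})\delta_0$.

### 2.2 Setup

A principal faces $T\ge2$ agents, one per period, and gives period $t$ the weight $\beta^{t-1}$, where $\beta>0$. Everyone is risk neutral, and each agent cares only about his own period.

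An *action* is a pair $a=(F,c)\in\Delta(Y)\times\mathbb R_+$ of an output distribution and a cost. We write $x(a)=\mathbb E_F[y]$. A *technology* is a nonempty compact set of actions. The principal knows a technology $A_0$ that is contained in every agent's technology. It includes the null action $(\delta_0,0)$ and some action with $x(a)>c$.

A *contract* is a continuous function $w:Y\to\mathbb R_+$, and $w(0)$ is its *salary*. A *menu* $M$ is a nonempty set of contracts that is compact in the uniform norm. It is *salary-free* if $w(0)=0$ for all $w\in M$. Liu's model is the case of salary-free menus with one element. For a single contract, a zero salary is without loss, since subtracting a constant leaves incentives unchanged. Within a menu, salaries affect which contract is chosen.

In each period, the principal offers a menu $M$. The agent picks $w\in M$ and an action $(F,c)$ from his technology $A$ to maximize $\mathbb E_F[w(y)]-c$. Let
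$$
\psi_M(F)=\max_{w\in M}\mathbb E_F[w(y)],\qquad BR(M\mid A)=\operatorname*{arg\,max}_{(F,c)\in A}\{\psi_M(F)-c\}.
$$
The principal's expected payoff in the period is $\mathbb E_F[y]-\psi_M(F)$. The function $\psi_M$ is continuous. Because payments are nonnegative,
$$
\psi_M(F^\ell)\ge e^{-\ell}\psi_M(F),\quad\text{with equality if $M$ is salary-free.}\tag{1}
$$

### 2.3 Histories and Updating

The principal observes the chosen contract and action. Given the action, the contract reveals nothing further, so we write a history as $h^t=(A_0,M_1,a_1,\dots,M_{t-1},a_{t-1})$. Its *known set* is $K_t=A_0\cup\{a_1,\dots,a_{t-1}\}$. The payoff of agent $\tau<t$ was $u_\tau=\psi_{M_\tau}(F_\tau)-c_\tau$.

The family $\Omega(h^t)$ of possible technologies follows Liu's three notions.

1. Under *independent technology*, it consists of all technologies $A\supseteq A_0$.
2. Under *advancing technology*, it consists of all technologies $A\supseteq K_t$.
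3. Under *constant technology*, it consists of all technologies $A\supseteq K_t$ whose actions are all *compatible* with $h^t$, meaning that $\psi_{M_\tau}(F)-c\le u_\tau$ for every $\tau<t$.

We consider only feasible histories, in which each $a_\tau$ is a best response to $M_\tau$ in some member of $\Omega(h^\tau)$. As in Liu, the principal infers only that a choice was optimal for the agent, so messages with no payoff consequences would tell her nothing.

### 2.4 Recursive Payoff Guarantees

Set $V^{\mathcal M}_{T+1}=0$. The guarantee from a menu and the optimal guarantee are
$$
U_t(M\mid h^t)=\inf_{A\in\Omega(h^t)}\ \sup_{a=(F,c)\in BR(M\mid A)}\Big\{x(a)-\psi_M(F)+\beta V^{\mathcal M}_{t+1}(h^t,M,a)\Big\},
$$
$$
V^{\mathcal M}_t(h^t)=\sup_M U_t(M\mid h^t).
$$
The expression in braces is the *interim guarantee*. The inner supremum breaks ties in the principal's favor.

Restricting the recursion to salary-free menus defines $V_t^0$. Restricting it to single salary-free contracts gives Liu's value $V_t^*$. Hence $V_t^*\le V_t^0\le V_t^{\mathcal M}$. Hats indicate constant technology, and $\hat V^*,\hat V^0,\hat V^{\mathcal M}$ without arguments denote values at the initial history.

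## 3 Advancing Technology

When new actions may arrive in any period, the contracts that an agent turned down place no restriction on later technologies. A menu then teaches the principal only that the chosen action exists, and a linear contract does this at least as cheaply.

**Theorem 1.** *Under advancing technology and under independent technology, $V_t^{\mathcal M}(h^t)=V_t^*(h^t)$ for every $\beta>0$ and every history $h^t$.*

The proof replaces a menu by the linear contract that makes the same expected payment to the agent's favorite known action. By (1), the menu pays every dilution of that action at least as much as the linear contract does. Any harmful response to the linear contract can therefore be reproduced under the menu.

## 4 Constant Technology

### 4.1 A Scale of Guarantees

Let $\underline u(s)=\max_{(F,c)\in A_0}\{s\,\mathbb E_F[y]-c\}$. For real $k\ge1$, define
$$
C_k(\ell)=k\,(e^{\ell/k}-1),\qquad v_k=\sup_{\ell>0}\frac{\underline u(1-e^{-\ell})}{C_k(\ell)}.\tag{2}
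$$
This is the quantity in the introduction, with $s=1-e^{-\ell}$. For $\ell>0$, $C_k(\ell)$ decreases strictly to $\ell$ as $k$ grows, so $v_k$ is nondecreasing in $k$. At one end, $v_1=\sup_s\underline u(s)(1-s)/s$ is Carroll's static guarantee. At the other, $v_\infty=\sup_s\underline u(s)/(-\ln(1-s))$ is the formula of Peng and Tang (2024, Theorem 4.1) for the best random contract.

Recall that $W=\sum_{t=1}^T\beta^{t-1}$ and $N=2^T-1$.

### 4.2 Optimal Menus

For $\bar s\in(0,1)$ with $\underline u(\bar s)>0$, put
$$
V(\bar s)=\frac{\underline u(\bar s)}{(1-\bar s)^{-1/W}-1},\qquad
\kappa(s)=V(\bar s)\left[\Big(\frac{1-s}{1-\bar s}\Big)^{1/W}-1\right].
$$
The *screening policy with top share $\bar s$* offers the first agent the menu
$$
\{\,y\mapsto\kappa(s)+sy\ :\ 0\le s\le\bar s\,\}.\tag{3}
$$
If he selects the share $s$, every later agent is offered the single contract $y\mapsto sy$.

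**Theorem 2.** *Under constant technology with $\beta\ge2$, for every $T\ge2$ and every $A_0$,*
$$
\hat V^{\mathcal M}=W\,v_W .
$$
*If some $\bar\ell>0$ attains the supremum that defines $v_W$, the screening policy with top share $1-e^{-\bar\ell}$ guarantees this amount. Otherwise, offering the zero contract in every period does.*

The second alternative arises only if some known action produces output at no cost. The proof has three steps. The first computes the guarantee of the screening policy, and the other two show that no policy does better.

#### 4.2.1 Proof Step 1: The Screening Policy

**Lemma 1.** *Under constant technology, for every $\beta>0$, the screening policy with top share $\bar s$ guarantees $V(\bar s)$. In particular, $\hat V^{\mathcal M}\ge Wv_W$.*

The salary in (3) falls from $\underline u(\bar s)$ to zero as the share rises. An agent who gives up salary for commission reveals a lower bound on his expected output. The schedule $\kappa$ is chosen so that the profit implied by this bound, over all periods, always equals $V(\bar s)$ plus the salary paid.

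#### 4.2.2 Proof Step 2: Nature's Response to a Menu

This step and the next hold for every $\beta>0$. Put $\nu=\max\{2,\beta\}$.

We first reduce a menu to a function of one variable. For $\xi\in\mathbb R$, let
$$
\varphi_M(\xi)=\min_{F\in\Delta(Y)}\Big\{\max\{e^\xi,\mathbb E_F[y]\}-\psi_M(F)\Big\}.
$$
A *marker* is a pair $(\xi,S)\in\mathbb R^2$. It *covers* the action $(F,c)$ if $c\ge\max\{e^\xi,\mathbb E_F[y]\}-S$. A marker stands for an action with expected output $e^\xi$ and surplus $S$ whose distribution nature is still free to choose. Under $M$, it gives the principal at most $\varphi_M(\xi)$ and the agent $S-\varphi_M(\xi)$.

Next, a *plan* of length $n$ is a vector $p=(p_0,\dots,p_{n-1})$ of positive numbers. Its entries are the payoffs that nature intends to concede in the remaining $n$ periods. Define
$$
\|p\|=\sum_j\beta^jp_j,\qquad
\Gamma_p(\ell)=\min\Big\{\sum_j\nu^jp_j(e^{\ell_j}-1)\ :\ \ell_j\ge0,\ \sum_j\nu^j\ell_j=\ell\Big\}.\tag{4}
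$$
To carry out the plan, nature keeps the option of diluting any known action by any $\ell$ at a loss of $\Gamma_p(\ell)$ in surplus. For the empty plan, set $\|p\|=0$, $\Gamma_p(0)=0$, and $\Gamma_p(\ell)=\infty$ for $\ell>0$.

**Lemma 2.** *Let $p$ be a plan of length $n\ge1$, let $L$ be a nonempty compact set of markers, and let $\varphi=\varphi_M$ for a menu $M$. There exist $(\xi_a,S_a)\in L$, numbers $\xi_b\le\xi_a$ and $u$, and a plan $p'$ of length $n-1$ such that, with $S_b=u+\varphi(\xi_b)$:*

1. *$\varphi(\xi_b)+\beta\|p'\|\le\|p\|$, and $\Gamma_{p'}\ge\Gamma_p$;*
2. *$S-\Gamma_{p'}(\ell)-\varphi(\xi-\ell)\le u$ for all $(\xi,S)\in L\cup\{(\xi_b,S_b)\}$ and $\ell\ge0$;*
3. *$S_b-\Gamma_{p'}(\ell)\le S_a-\Gamma_p(\xi_a-\xi_b+\ell)$ for all $\ell\ge0$;*
4. *every $(\xi,S)\in L$ with $S-\varphi(\xi)=u$ has $\xi\le\xi_a$.*

The marker $(\xi_b,S_b)$ is nature's response, and $u$ is the agent's payoff from it. Part 1 keeps nature within its budget. Part 2 says that the agent's choice rules out none of the dilutions that nature may need later. Part 3 says that the response and its dilutions were already among nature's options. Part 4 deals with ties.

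A menu can force nature to concede more in later periods. The proof shows that nature can always recover this concession from the current period, by steering the agent to a choice that is expensive for the principal.

#### 4.2.3 Proof Step 3: Backward Induction

A marker $(\xi,S)$ is *allowed* at $h^t$ if $S\le e^\xi$ and $S-\varphi_{M_\tau}(\xi)\le u_\tau$ for every $\tau<t$. Lowering $S$ keeps a marker allowed.

**Definition 1.** Let $p$ be a plan of length $T-t+1$, where $t\le T$. The history $h^t$ is *$p$-safe* if there is a compact set $L$ of markers with two properties. Every action in $K_t$ is covered by a member of $L$, and $(\xi-\ell,S-\Gamma_p(\ell))$ is allowed at $h^t$ for all $(\xi,S)\in L$ and $\ell\ge0$.

**Lemma 3.** *If $h^t$ is $p$-safe, then $\hat V_t^{\mathcal M}(h^t)\le\|p\|$. In particular, $\hat V^{\mathcal M}\le\|p\|$ for every plan $p$ of length $T$ such that*
$$
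\underline u(1-e^{-\ell})\le\Gamma_p(\ell)\quad\text{for all }\ell\ge0.\tag{5}
$$

When $\beta\ge2$, the plan whose entries all equal $v_W$ satisfies (5), and Theorem 2 follows.

### 4.3 The Gain from Menus

We now compare Theorem 2 with what can be done without salaries. This comparison includes every policy in Liu's model.

**Theorem 3.** *Under constant technology, $\hat V^*\le\hat V^0\le Wv_N$ for every $\beta>0$. If $\beta>2$, the following also hold.*

1. *If every action in $A_0$ with positive expected output has positive cost, then $\hat V^{\mathcal M}>\hat V^0$.*
2. *Let $A_0$ consist of the null action and one action with expected output $x_0>0$ and cost $(1-\sigma)x_0$. As $\sigma\downarrow0$,*
$$
\frac{\hat V^{\mathcal M}}{\hat V^0}\ \ge\ \frac{v_W}{v_N}\ \sim\ \frac{(N+1)^{1+1/N}}{(W+1)^{1+1/W}}\ \sigma^{1/W-1/N}\ \longrightarrow\ \infty .
$$

The gain is substantial at moderate parameters. Take $T=2$, $\beta=9$, and one known productive action with expected output $1$ and cost $0.9$. The table reports guarantees divided by $W=10$. In the second row the bound of Theorem 3 is attained, by Liu (2026, Lemma B.2).

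| Policy | Guarantee per worker |
|---|---|
| Carroll's contract, repeated | $v_1\approx0.0026$ |
| Liu's optimal policy | $v_3\approx0.0105$ |
| Optimal screening policy | $v_{10}\approx0.0168$ |
| Optimal random contract, for reference | $v_\infty\approx0.0205$ |

### 4.4 Discount Factors at Most Two

The number $N=1+2+\dots+2^{T-1}$ has a simple source. The response to a linear contract splits the range of shares into a lower and an upper part. The principal can continue in whichever part is more promising, so nature must defend both. Each period thus doubles the number of shares that matter. When the weights grow no faster than this, watching does at least as well as the screening policy.

For $\theta>0$, define $D_0=1$ and
$$
D_n(\theta)=\prod_{j=0}^{n-1}\Big(1+\theta\,(\beta/2)^j\Big)^{2^j},\qquad
Q=\sup_{\theta>0}\frac{\underline u\big(1-1/D_T(\theta)\big)}{\theta}.
$$

**Lemma 4.** *Under constant technology, for every $\beta>0$, $\hat V^*\ge Q$. Single linear contracts suffice for this bound.*

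Lemma 3, now with $\nu=2$ and a plan that need not be constant, supplies the bound on menus.

**Theorem 4.** *Under constant technology with $\beta\le2$, for every $T\ge2$:*

1. *if $A_0$ consists of the null action and one other action, or if $\beta=2$, then $\hat V^{\mathcal M}=\hat V^*=Q$;*
2. *for every $A_0$, $\hat V^{\mathcal M}\le T\,\hat V^*$.*

Part 2 of Theorem 3 and Part 2 of Theorem 4 give the following conclusion directly.

**Corollary 1.** *Fix $T\ge2$ and $\beta>0$. Under constant technology, $\sup_{A_0}\hat V^{\mathcal M}/\hat V^*$ is infinite if and only if $\beta>2$.*

## 5 Conclusion

Liu's linear policies remain optimal against deterministic menus under independent and advancing technology. With one known productive action, they also remain optimal under constant technology up to $\beta=2$. Beyond that point they can lose an arbitrarily large factor. The policy that replaces them is just as simple and needs less information: the first agent chooses his own commission at a posted price, and his successors inherit it.

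One case is not fully resolved. For constant technology with $\beta<2$ and several known productive actions, we bound the gain from menus only by the factor $T$. Showing that there is no gain would seem to require a strategy for nature that selects its plan after seeing the menu.

## Appendix A Proofs of Results in the Main Text

### A.1 Proofs for Section 3

We use the following facts from Liu (2026, Appendix A.1). Under advancing technology, $V_t^*$ is a function of the known set $K$ alone. It is weakly increasing in $K$ under inclusion, and it depends on $K$ only through the set of pairs $(\mathbb E_F[y],c)$ with $(F,c)\in K$.

**Proof of Theorem 1.** Consider advancing technology, and suppose that $V^{\mathcal M}_{t+1}=V^*_{t+1}$. This holds for $t=T$. Fix a history with known set $K$ and a menu $M$. It suffices to find a linear contract that guarantees at least $U_t(M\mid h^t)$.

Let $a^0=(F^0,c^0)$ maximize the principal's current payoff over $BR(M\mid K)$, and call that payoff $\pi^0$. Nature may choose the technology $K$, so
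$$
U_t(M\mid h^t)\le\pi^0+\beta V^*_{t+1}(K).\tag{A.1}
$$
If $\pi^0\le0$, the zero contract guarantees at least the right side, by monotonicity.

Otherwise, let $s=\psi_M(F^0)/x(a^0)\in[0,1)$, so that $\pi^0=(1-s)x(a^0)$. Fix a technology $A\supseteq K$. If some best response to $sy$ in $A$ has expected output at least $x(a^0)$, its interim guarantee is at least the right side of (A.1).

If not, take a best response $a=(F,c)$. Then $\lambda=x(a)/x(a^0)<1$. Also $a^0$ is not a best response, so $sx(a)-c>\psi_M(F^0)-c^0$. Let $a'=(\lambda F^0+(1-\lambda)\delta_0,\,c)$. Payments are nonnegative, so $M$ pays $a'$ at least $\lambda\psi_M(F^0)=sx(a)$. Hence $a'$ is the unique best response to $M$ in $K\cup\{a'\}$, and
$$
U_t(M\mid h^t)\le(1-s)x(a)+\beta V^*_{t+1}(K\cup\{a'\})=(1-s)x(a)+\beta V^*_{t+1}(K\cup\{a\}).
$$
The right side is the interim guarantee from $a$ under $sy$. Since $A$ was arbitrary, $sy$ guarantees at least $U_t(M\mid h^t)$.

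Under independent technology, the same argument applies with $K=A_0$ and a constant continuation value. ∎

### A.2 Proofs for Section 4

Let $x^f$ be the largest expected output of a zero-cost action in $A_0$. If $a_s$ attains $\underline u(s)$, then $x^f\le\underline u(s)/s\le x(a_s)$, and the cost of $a_s$ is at most $s\max Y$. Compactness of $A_0$ therefore gives $\underline u(s)/s\to x^f$ as $s\downarrow0$.

The ratio in (2) is thus continuous, tends to $x^f$ as $\ell\downarrow0$, and tends to zero as $\ell\to\infty$. It is positive for large $\ell$. Hence $0<v_k<\infty$, and
$$
\text{either the supremum in (2) is attained, or } v_k=x^f.\tag{A.2}
$$

**Proof of Lemma 1.** Write $V=V(\bar s)$, and fix a technology $A\supseteq A_0$. The contract with share $0$ gives the first agent at most $\kappa(0)=\underline u(\bar s)$. The contract with share $\bar s$ gives him at least this much. So he has an optimal choice with a share $s>0$. Let $a$ be the accompanying action.

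He does not gain by keeping $a$ and taking a slightly lower share. Therefore
$$
x(a)\ge-\kappa'(s)=\frac{V+\kappa(s)}{W(1-s)}.
$$
In every technology that remains possible afterwards, $a$ is a best response to $\kappa(s)+sy$, and hence to $sy$. Offering $sy$ thus secures $(1-s)x(a)$ in each later period. The total is at least $W(1-s)x(a)-\kappa(s)\ge V$. Finally, $\sup_{\bar s}V(\bar s)=Wv_W$. ∎

Favorable tie-breaking is not essential here. If $V$ is replaced by any smaller positive number in the definition of $\kappa$, the share $0$ is never optimal. Moreover, every best response to $sy$ is optimal in the menu when paired with the share $s$, so it obeys the same bound on output.

**Properties of markers.** The function $\varphi=\varphi_M$ is continuous and nondecreasing. It satisfies $\varphi(\xi)\ge e^\xi-\max\psi_M$, so it is bounded below and tends to infinity with $\xi$. Diluting a minimizing distribution and using (1) gives
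$$
\varphi(\xi-\ell)\le e^{-\ell}\varphi(\xi)\qquad(\ell\ge0).\tag{A.3}
$$

If $(\xi,S)$ covers $(F,c)$, then
$$
\psi_M(F)-c\ \le\ S-\big(\max\{e^\xi,\mathbb E_F[y]\}-\psi_M(F)\big)\ \le\ S-\varphi(\xi).
$$
This has two consequences.

* **(M1)** A covered action gives the agent at most $S-\varphi(\xi)$. If it gives him exactly that, it gives the principal at most $\varphi(\xi)$. Applying the first statement to the past menus shows that an action covered by an allowed marker is compatible.
* **(M2)** If $S\le e^\xi$, some covered action gives the agent exactly $S-\varphi(\xi)$. Take $F$ attaining $\varphi(\xi)$ and $c=\max\{e^\xi,\mathbb E_F[y]\}-S\ge0$.

**Properties of plans.** The program in (4) is convex. By its first-order conditions, it is solved by
$$
p_je^{\ell_j}=\max\{p_j,P\},\tag{A.4}
$$
where the level $P$ is set to meet the constraint. For a nonempty plan, $\Gamma_p$ is convex, continuous, and strictly increasing, with $\Gamma_p(0)=0$ and $\Gamma_p(\ell)\ge\ell\min_jp_j$. It is nondecreasing in each $p_j$, and $\Gamma_{\lambda p}=\lambda\Gamma_p$ for $\lambda>0$.

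Now let $p$ have length $n\ge2$. For $d\ge0$, let $B(d)$ be the minimum in (4) with $\ell=d$ and the added restriction $\ell_0=0$. Then $B$ is convex, continuous, strictly increasing, and unbounded, with $B(0)=0$. In particular, $B$ is superadditive. Choosing $\ell_0=z$ in (4) gives
$$
\Gamma_p(z+d)\le p_0(e^z-1)+B(d)\qquad(z,d\ge0),\tag{A.5}
$$
so $\Gamma_p\le B$.

Let $p[d]=(\max\{p_j,P\})_{j=1}^{n-1}$ be the vector (A.4) that solves the program for $B(d)$. We regard it as a plan of length $n-1$, so its $j$th entry carries the weights $\beta^{j-1}$ and $\nu^{j-1}$. Since $B(d)=\sum_{j\ge1}\nu^j(p[d]_j-p_j)$ and $\nu\ge\beta$,
$$
\beta\,\|p[d]\|\le\|p\|-p_0+B(d).\tag{A.6}
$$

Write $G_d=\Gamma_{p[d]}$. The vector $p[d+\nu\ell]$ is obtained from $p[d]$ by raising the level $P$, and
$$
\sum_{j\ge1}\nu^{j-1}\ln\frac{p[d+\nu\ell]_j}{p[d]_j}=\ell .
$$
By (A.4), it solves the program for $G_d(\ell)$. Therefore
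$$
G_d(\ell)=\frac{B(d+\nu\ell)-B(d)}{\nu},
$$
which is nondecreasing in $d$ because $B$ is convex. Since $\nu\ge2$, Jensen's inequality with weights $1/\nu$, $1/\nu$, and $1-2/\nu$ gives
$$
G_d(\ell)+G_d(\ell')\ge B(d+\ell+\ell')-B(d).\tag{A.7}
$$
Taking $\ell'=0$ yields
$$
G_d(\ell)\ge B(d+\ell)-B(d)\ge B(\ell)\ge\Gamma_p(\ell).\tag{A.8}
$$

**Proof of Lemma 2.** First let $n=1$. Then $p'$ is empty, and Parts 2 and 3 concern only $\ell=0$. Let $u=\max_{L}\{S-\varphi(\xi)\}$, and let $(\xi_a,S_a)$ be a maximizer with the largest first coordinate. This gives Parts 2 and 4 for any choice of $\xi_b$.

If $\varphi(\xi_a)\le p_0$, take $\xi_b=\xi_a$, so that $S_b=S_a$. Otherwise, take $\xi_b=\xi_a-z$ with $z=\ln(\varphi(\xi_a)/p_0)$. Then (A.3) gives $\varphi(\xi_b)\le p_0$, and $S_b\le S_a-p_0(e^z-1)=S_a-\Gamma_p(z)$. Parts 1 and 3 hold in both cases.

Now let $n\ge2$.

*Construction.* By the properties of $\varphi$, the set $\{\varphi\le p_0\}$ is a half-line $(-\infty,\xi_0]$ with $\varphi(\xi_0)=p_0$. On this half-line, define $d(\xi)\ge0$ and $I(\xi)$ by
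$$
\varphi(\xi)=p_0-B(d(\xi)),\qquad I(\xi)=\xi+d(\xi).
$$
The function $d$ is continuous, nonincreasing, and bounded. So $I$ attains a maximum on $(-\infty,\zeta]$ for every $\zeta\le\xi_0$. Let $\bar\xi$ maximize $I$ on $(-\infty,\xi_0]$, and put $\bar d=d(\bar\xi)$. Define
$$
u=\max\big\{S-G_{\bar d}(\ell)-\varphi(\xi-\ell)\ :\ (\xi,S)\in L,\ \ell\ge0\big\}.\tag{A.9}
$$
The maximizers form a nonempty compact set, because $G_{\bar d}(\ell)\to\infty$ and $\varphi$ is bounded below. Choose a maximizer $(\xi_a,S_a,\ell_1)$ with the largest $\xi_a$. This gives Part 4. Put $\xi_1=\xi_a-\ell_1$.

If $\xi_a\ge\bar\xi$, let $\xi_b=\bar\xi$. If $\xi_a<\bar\xi$, let $\xi_b$ maximize $I$ on $(-\infty,\xi_1]$. In both cases, $\xi_b\le\min\{\xi_a,\bar\xi\}$ and $I\le I(\xi_b)$ on $(-\infty,\xi_b]$. Put $d_b=d(\xi_b)$, which is at least $\bar d$, and let $p'=p[d_b]$.

*Part 1.* This follows from $\varphi(\xi_b)=p_0-B(d_b)$, (A.6), and (A.8).

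*Part 2.* For markers in $L$, use (A.9) and $G_{d_b}\ge G_{\bar d}$. For the new marker, $I(\xi_b-\ell)\le I(\xi_b)$ means that $d(\xi_b-\ell)\le d_b+\ell$. By (A.8),
$$
\varphi(\xi_b)-\varphi(\xi_b-\ell)\le B(d_b+\ell)-B(d_b)\le G_{d_b}(\ell),
$$
which is the required inequality.

*Part 3.* We have $S_b=S_a-G_{\bar d}(\ell_1)-\varphi(\xi_1)+\varphi(\xi_b)$. So we must show that $R\ge\Gamma_p(\xi_a-\xi_b+\ell)$, where
$$
R=G_{d_b}(\ell)+G_{\bar d}(\ell_1)+\varphi(\xi_1)-\varphi(\xi_b).
$$
When $\xi_1\le\xi_0$, write $d_1=d(\xi_1)$. In that event $I(\xi_1)\le I(\xi_b)$ under either definition of $\xi_b$, and so
$$
d_b-d_1+\ell_1\ \ge\ \xi_a-\xi_b\ \ge\ 0.\tag{A.10}
$$
There are three cases.

*Case 1: $\xi_a\ge\bar\xi$ and $\xi_1\le\xi_0$.* Here $d_b=\bar d$. By (A.7), superadditivity, and (A.10),
$$
R\ge B(d_b+\ell+\ell_1)-B(d_1)\ge B(d_b-d_1+\ell_1+\ell)\ge\Gamma_p(\xi_a-\xi_b+\ell).
$$

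*Case 2: $\xi_a\ge\bar\xi$ and $\xi_1>\xi_0$.* Again $d_b=\bar d$. Put $z=\xi_1-\xi_0$, so that $\varphi(\xi_1)\ge p_0e^z$ by (A.3). By (A.7) and (A.5),
$$
R\ge B(d_b+\ell+\ell_1)+p_0(e^z-1)\ge\Gamma_p(d_b+z+\ell_1+\ell).
$$
Since $I(\xi_b)\ge I(\xi_0)=\xi_0$, we have $d_b\ge\xi_0-\xi_b$. Hence $d_b+z+\ell_1\ge\xi_a-\xi_b$, as needed.

*Case 3: $\xi_a<\bar\xi$.* Here $\xi_b\le\xi_1\le\xi_a<\xi_0$, so $d_b\ge d_1$. Comparing $\ell_1$ with $\ell=0$ in (A.9), and using (A.8), gives
$$
B(\ell_1)\le G_{\bar d}(\ell_1)\le\varphi(\xi_a)-\varphi(\xi_1)\le p_0-\varphi(\xi_1)=B(d_1).
$$
Thus $\ell_1\le d_1$. By (A.8) and (A.10),
$$
R\ge B(d_b+\ell)-B(d_1)+B(\ell_1)\ge B(d_b-d_1+\ell_1+\ell)\ge\Gamma_p(\xi_a-\xi_b+\ell).
$$
The middle inequality holds because $B$ is convex: its increment over a length $d_b+\ell-d_1\ge0$ is at least as large starting from $d_1$ as from $\ell_1$. ∎

**Proof of Lemma 3.** We argue by backward induction. Let $h^t$ be $q$-safe, with marker set $L$. Fix a menu $M$ and $\varepsilon>0$, and apply Lemma 2 to the plan $p=(1+\varepsilon)q$. Put
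$$
\eta=\varepsilon\,\Gamma_q(\xi_a-\xi_b)\ge0,
$$
which is zero only if $\xi_b=\xi_a$. Since $\Gamma_p=(1+\varepsilon)\Gamma_q$ and $\Gamma_q$ is increasing, Part 3 gives
$$
S_b+\eta-\Gamma_{p'}(\ell)\le S_a-\Gamma_q(\xi_a-\xi_b+\ell).
$$
By $q$-safety,
$$
(\xi_b-\ell,\ S_b+\eta-\Gamma_{p'}(\ell))\ \text{ is allowed at }h^t\text{ whenever }\Gamma_{p'}(\ell)<\infty.\tag{A.11}
$$

Take $\ell=0$. By (M1) and (M2), the marker $(\xi_b,S_b+\eta)$ covers a compatible action $b$ that gives the agent $u+\eta$ and the principal at most $\varphi(\xi_b)$. Let nature choose $A=K_t\cup\{b\}\in\Omega(h^t)$.

By Part 2 and (M1), every known action gives the agent at most $u$. So every best response gives him $u_t=u+\eta$. Suppose that a known action is a best response. Then $\eta=0$, and a marker $(\xi,S)\in L$ that covers it has $S-\varphi(\xi)=u$. Part 4 gives $\xi\le\xi_a=\xi_b$, so by (M1) the principal receives at most $\varphi(\xi)\le\varphi(\xi_b)$. Thus her current payoff is at most $\varphi(\xi_b)$ under every best response.

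If $t<T$, the next history is $p'$-safe with marker set $L\cup\{(\xi_b,S_b+\eta)\}$, whichever best response is chosen. This set covers all of $A$. The conditions for being allowed at $h^t$ hold by $\Gamma_{p'}\ge\Gamma_p\ge\Gamma_q$ for the old markers, and by (A.11) for the new one. The added condition for period $t$ follows from Part 2.

By the induction hypothesis, the continuation value is at most $\|p'\|$. This is also true when $t=T$, where both are zero. Part 1 now gives
$$
U_t(M\mid h^t)\le\varphi(\xi_b)+\beta\|p'\|\le(1+\varepsilon)\|q\|.
$$
As $M$ and $\varepsilon$ were arbitrary, the first claim follows.

For the second claim, let $p$ satisfy (5). Put $m=\min_jp_j$ and $\tilde x(a)=\max\{x(a),m\}$. The markers $(\ln\tilde x(a),\ \tilde x(a)-c)$, for $a=(F,c)\in A_0$, form a compact set that covers $A_0$. The initial history is $p$-safe if
$$
(1-e^{-\ell})\tilde x(a)-c\le\Gamma_p(\ell)\quad\text{for all }a\in A_0\text{ and }\ell\ge0 .
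$$
When $\tilde x(a)=x(a)$, this follows from (5). When $\tilde x(a)=m$, it follows from $\Gamma_p(\ell)\ge m\ell$. ∎

**Proof of Theorem 2.** Here $\nu=\beta$. For the plan of length $T$ whose entries all equal $v_W$, (A.4) gives $\Gamma_p=v_WC_W$. So (5) holds by (2), and Lemma 3 gives $\hat V^{\mathcal M}\le Wv_W$. Lemma 1 gives the reverse inequality, and it shows that the screening policy guarantees $Wv_W$ when the supremum is attained.

Otherwise, $v_W=x^f$ by (A.2). Every zero-cost action is a best response to the zero contract, which therefore guarantees $x^f$ in every period. ∎

**Proof of Theorem 3.** Let $H_n=C_{2^n-1}$ for $n\ge1$. Let $H_0(0)=0$, and $H_0(\ell)=\infty$ for $\ell>0$. Then $H_{n-1}(\ell)\ge H_n(\ell)\ge\ell$. For $z,\ell,\ell_1\ge0$, we also have
$$
H_n(z+\ell)\le H_{n-1}(\ell)+H_{n-1}(\ell_1)+e^{z-\ell_1}-1.\tag{A.12}
$$
For $n=1$, this is immediate. For $n\ge2$, put $m=2^{n-1}-1$ and apply Jensen's inequality for the exponential to $m$ copies of $\ell/m$, $m$ copies of $\ell_1/m$, and one copy of $z-\ell_1$.

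Consider histories of salary-free menus. For $a=(F,c)$, write $S(a)=x(a)-c$ and $\rho_\tau(a)=x(a)-\psi_{M_\tau}(F)$, and set $\rho_0(a)=x(a)$ and $u_0=0$. By (1), a dilution by $\ell$ multiplies each $\rho_\tau$ by $e^{-\ell}$. With $n=T-t+1$ and $v>0$, call $h^t$ *$v$-bounded* if
$$
S(a)-vH_n(\ell)-e^{-\ell}\rho_\tau(a)\le u_\tau\quad\text{for all }a\in K_t,\ \ell\ge0,\ 0\le\tau<t.\tag{A.13}
$$
We claim that a $v$-bounded history has $\hat V^0_t(h^t)\le v\sum_{j=0}^{n-1}\beta^j$. The initial history is $v_N$-bounded by (2), so the claim gives $\hat V^0\le Wv_N$.

The claim is trivial for $n=0$. For $n\ge1$, fix $v'>v$ and a salary-free menu $M$. It suffices to find a possible technology in which every best response gives the principal at most $v'$ and leads to a $v'$-bounded history. The claim then follows by induction, on letting $v'\downarrow v$.

Write $\rho(a)=x(a)-\psi_M(F)$, and let
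$$
u=\max\{S(a)-v'H_{n-1}(\ell)-e^{-\ell}\rho(a)\ :\ a\in K_t,\ \ell\ge0\}.
$$
Choose a maximizer $(a,\ell_1)$, with $a=(F,c)$, for which $\rho(a)$ is largest. Whenever the agent's payoff is at least $u$, the actions in $K_t$ satisfy (A.13) at the next history with $v'$ in place of $v$.

Suppose that $\rho(a)\le v'$. Then $(1-e^{-\ell_1})\rho(a)\le v'H_{n-1}(\ell_1)$, so $(a,0)$ is also a maximizer. Under the technology $K_t$, the agent's payoff is therefore $u$. For every best response $a'$, the pair $(a',0)$ is a maximizer, so $\rho(a')\le\rho(a)\le v'$, as required.

Suppose instead that $\rho(a)>v'$. Put $z=\ln(\rho(a)/v')$ and $\eta=(v'-v)H_n(z)>0$. Let $b$ have distribution $F^z$ and surplus $S(b)=u+v'+\eta$, so that $\rho(b)=v'$. Since
$$
u+v'=S(a)-v'\big[H_{n-1}(\ell_1)+e^{z-\ell_1}-1\big],
$$
inequality (A.12) gives
$$
S(b)-v'H_{n-1}(\ell)\le S(a)-v'H_n(z+\ell)+\eta\le S(a)-vH_n(z+\ell).
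$$
Combine this with (A.13) for $a$ at $z+\ell$. It follows that $b$ satisfies the next period's inequalities for all $\tau<t$. At $\ell=0$, these say that $b$ has nonnegative cost and is compatible.

In $K_t\cup\{b\}$, the action $b$ gives the agent $u+\eta$ and every known action gives him at most $u$. So $b$ is the unique best response, and the principal receives $v'$. The remaining inequality, for $b$ and $\tau=t$, is $v'(1-e^{-\ell})\le v'H_{n-1}(\ell)$, which holds. This proves the claim.

Now let $\beta>2$, so that $W>N$. In Part 1, $x^f=0$. By (A.2), $v_N$ is attained at some $\ell>0$. There $C_W(\ell)<C_N(\ell)$, so $v_W>v_N$, and Theorem 2 completes the argument.

In Part 2, substituting $e^{-\ell}=\sigma r$ in (2) gives
$$
v_k=x_0\,\sigma^{1+1/k}\sup_{0<r<1}\frac{(1-r)\,r^{1/k}}{k\,\big(1-(\sigma r)^{1/k}\big)} .
$$
The factor $1-(\sigma r)^{1/k}$ tends to one uniformly in $r$, and $(1-r)r^{1/k}$ is largest at $r=1/(k+1)$. Hence $v_k\sim x_0\big(\sigma/(k+1)\big)^{1+1/k}$. Taking $k=W$ and $k=N$ finishes the proof. ∎

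**Proof of Lemma 4.** For a technology $A$, write $u_A(s)=\max_{(F,c)\in A}\{s\,\mathbb E_F[y]-c\}$. We prove the following statement by induction on $n=T-t+1$.

Let $\theta>0$ and $0\le s\le s'<1$ satisfy $1-s=(1-s')D_n(\theta)$. Suppose that $u_A(s)\le\alpha$ and $u_A(s')\ge\alpha'$ for every $A\in\Omega(h^t)$. Then linear contracts guarantee at least $(\alpha'-\alpha)/\theta$ from $h^t$.

If $n=0$, then $s=s'$, so $\alpha'\le\alpha$ and the statement holds. Let $n\ge1$. Put $\theta'=\beta\theta/2$, and note that $D_n(\theta)=(1+\theta)D_{n-1}(\theta')^2$. So there are shares $s\le s_-\le s_+\le s'$ with
$$
\frac{1-s}{1-s_-}=\frac{1-s_+}{1-s'}=D_{n-1}(\theta'),\qquad\frac{1-s_-}{1-s_+}=1+\theta .
$$
Offer the share $s_+$. Let the response $a$ give the agent $u$ and the principal $\pi=(1-s_+)x(a)$. Every technology that remains possible satisfies
$$
u_A(s_+)=u,\qquad u_A(s_-)\ge u-(s_+-s_-)x(a)=u-\theta\pi .
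$$
The induction hypothesis applies with $\theta'$ to both $[s,s_-]$ and $[s_+,s']$. It gives continuation guarantees $(u-\theta\pi-\alpha)/\theta'$ and $(\alpha'-u)/\theta'$. The larger is at least their average, so the interim guarantee is at least
$$
\pi+\beta\,\frac{\alpha'-\alpha-\theta\pi}{2\theta'}=\frac{\alpha'-\alpha}{\theta}.
$$
This completes the induction. At the initial history, take $s=\alpha=0$, $s'=1-1/D_T(\theta)$, and $\alpha'=\underline u(s')$, and then take the supremum over $\theta$. ∎

**Proof of Theorem 4.** Here $\nu=2$. Write $D=D_T$ and $\omega_j=(\beta/2)^j$. Fix $a=(F,c)\in A_0$ with $x=x(a)>c$. We construct a plan $p^a$ of length $T$ such that
$$
\|p^a\|\le Q\qquad\text{and}\qquad(1-e^{-\ell})x-c\le\Gamma_{p^a}(\ell)\ \text{ for all }\ell\ge0.\tag{A.14}
$$
Let $f(\theta)=\big(x-c-x/D(\theta)\big)/\theta$, so that $f\le Q$.

If $c=0$, then $f(\theta)\to xD'(0)=xW$ as $\theta\downarrow0$. The plan whose entries all equal $x$ has $\|p^a\|=xW$ and $\Gamma_{p^a}(\ell)\ge x\ell$, so it satisfies (A.14).

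If $c>0$, then $f$ tends to $-\infty$ at zero, tends to zero at infinity, and is positive for large $\theta$. Let $\theta$ be a maximizer, and put
$$
P=\frac{x}{D(\theta)},\qquad p^a_j=\frac{P}{1+\theta\omega_j}.
$$
The first-order condition is
$$
f(\theta)=P\,\frac{D'(\theta)}{D(\theta)}=\sum_j2^j\omega_j\,p_j^a=\|p^a\|.
$$
Thus $\|p^a\|\le Q$. Moreover, $\sum_j2^j(P-p_j^a)=\theta f(\theta)=x-c-P$. The inequality $e^z\ge1+z$ gives
$$
p_j^ae^{\ell_j}\ge P\big(1+\ell_j-\ln(1+\theta\omega_j)\big),\qquad xe^{-\ell}\ge P\big(1+\ln D(\theta)-\ell\big).
$$
Summing the first inequalities with weights $2^j$ yields
$$
\Gamma_{p^a}(\ell)\ge x-c-P+P\big(\ell-\ln D(\theta)\big).
$$
Adding the last one yields $\Gamma_{p^a}(\ell)+xe^{-\ell}\ge x-c$. This proves (A.14).

If $a$ is the only action in $A_0$ besides the null action, then $p^a$ satisfies (5). Lemmas 3 and 4 give $\hat V^{\mathcal M}\le Q\le\hat V^*\le\hat V^{\mathcal M}$. If $\beta=2$, then $W=N$ and $D(\theta)=(1+\theta)^N$, so $Q=Wv_W$ for every $A_0$. Theorem 2 and Lemma 4 give the same chain of inequalities. This proves Part 1.

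For Part 2, let $p_j=Q/\beta^j$. For each known action with positive surplus, $\|p^a\|\le Q$ implies $p^a\le p$, and hence $\Gamma_{p^a}\le\Gamma_p$. For every other known action, $(1-e^{-\ell})x(a)-c\le0$. So $p$ satisfies (5), and Lemmas 3 and 4 give $\hat V^{\mathcal M}\le\|p\|=TQ\le T\hat V^*$. ∎
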